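\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}

\title{Community bounds for group testing by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the community lower
bounds of Nikolopoulos, Srinivasavaradhan, Guo, Fragouli and Diggavi. These
bounds limit how few pooled tests can identify the infected members of a
population divided into families. We uncover the state of the population by
yes/no questions in two different orders, and equate the two costs. Each term of
the probabilistic bound is then the cost of one kind of question. The proof uses
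one classical telescoping identity, which we prove, and the fact that the binary
entropy function is at most $1$. The same identity gives the combinatorial
bound, for the expected number of tests and for families of unequal sizes.
\end{abstract}

\section{Introduction}

A group test reports whether a pool of samples contains an infected one. When
infections cluster in known families, the number of tests that is needed depends
on this clustering. Nikolopoulos et al.~\cite{N21} quantified the dependence
through a lower bound, stated once for a combinatorial model (their Theorem~1)
and once for a probabilistic model (their Theorem~2).

The first statement is a pigeonhole count, and the work lies in the second. Its
proof has two separate parts. One is an imported coding converse, which bounds
the number of tests by the entropy of the infection pattern. The other evaluates
this entropy, by splitting it into three entropies of random vectors and
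computing each.

Our starting point is that \emph{the two parts become a single double count, if
we follow the tests with a few more questions}. After testing, the only thing
still unknown is which of the entirely healthy families were exposed to the
disease. Asking this reveals the full state of the population. So does asking
about the families first and their members afterwards. The two procedures have
the same cost, and this equality gives the bound.

The paper contains the following.\\
$\bullet$ We prove the probabilistic bound for all parameters and for the
expected number of tests of any adaptive, randomized, zero-error algorithm. We
use no coding theorem and no inequality of Kraft, Gibbs or Fano.\\
$\bullet$ We obtain the combinatorial bound from the same identity, and specify
how it has to be read when the families are unequal.\\
$\bullet$ We read off from the proof the exact amount by which an algorithm
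exceeds either bound.

Section~\ref{sec:background} recalls the models, Section~\ref{sec:bounds} states
the bounds, and Section~\ref{sec:questions} gives the identity and compares the
proofs.

\medskip\noindent\textbf{Note:} All proofs are written out in the Appendix. None
relies on a cited result.

\section{Background and notation}\label{sec:background}

\subsection{Traditional group testing}

There are $n$ members, and $U_i\in\{0,1\}$ indicates whether member $i$ is
infected. We call $\U=(U_1,\dots,U_n)$ the \emph{pattern}. A test on a pool
$\delta$ returns $\bigvee_{i\in\delta}U_i$. An algorithm may choose each pool,
and when to stop, according to the earlier outcomes. It has \emph{zero error} if,
with probability one, it stops and outputs $\U$. We write $T$ for its number of
tests. A lower bound on $\E[T]$ is also a lower bound on the worst-case number
$T_{\max}$, and hence on the size of a non-adaptive design.

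The binary entropy function is $h_2(p)=-p\log_2p-(1-p)\log_2(1-p)\le 1$, where
$0\log_20=0$.

\medskip\noindent\textbf{Known results.} Two general bounds are standard. We
recall them only for comparison.\\
$\bullet$ The \emph{counting bound} says that $T_{\max}\ge\log_2N$ when $N$
patterns are possible~\cite{AJS}.\\
$\bullet$ The \emph{entropy bound} says that $\E[T]$ is at least the Shannon
entropy $H(\U)$. It is usually obtained by viewing the outcomes as a source code
for $\U$; see~\cite[Sec.~II-B]{ACO}. The textbook proof of the corresponding
coding converse combines the inequalities of Kraft and Gibbs~\cite[Ch.~5]{CT}.

\subsection{Community and infection models}

The members are divided into $F$ known, disjoint families of sizes
$M_1,\dots,M_F$. The two models of~\cite{N21} are as follows.

\smallskip\noindent
$\bullet$ \textbf{Combinatorial Model (I).} A set $S$ of $k_f$ families is drawn
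uniformly. Independently in each family $j\in S$, a uniformly drawn set of
$k_m^j$ members is infected. Everyone else is healthy. The numbers $k_m^j$ are
prescribed, and we allow them to depend on $S$. A family in $S$ has an infected
member by definition, so $1\le k_m^j\le M_j$. The \emph{symmetric case} is
$M_j=M$ and $k_m^j=k_m$.

\smallskip\noindent
$\bullet$ \textbf{Probabilistic Model (II).} The families are independent. Family
$j$ has a hidden label $V_j$, which is $1$ with probability $q$ and $0$
otherwise. If $V_j=1$, its members are infected independently with probability
$p_j$. If $V_j=0$, they are all healthy. We write $\V=(V_1,\dots,V_F)$. A family
may have label $1$ and still be entirely healthy, so the probability that family
$j$ has no infected member is
\[
w_j=1-q+q(1-p_j)^{M_j}.
\]

\subsection{Other related work}

The proof in~\cite{N21} takes the entropy bound from Li et
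al.~\cite[Thm.~1]{Li}. The same three-term calculation is used for overlapping
communities in~\cite{Noverlap}, and the updated survey~\cite{AJS} also presents
the community bounds as applications of the counting and entropy bounds. Other
correlated priors are studied in~\cite{ACO,NSS}. We know of no simpler proof of
the probabilistic bound in the literature than the original one.

The identity we use (Lemma~\ref{lem:cost}) is not new. It is Massey's leaf
entropy lemma for rooted trees~\cite{Massey,RM}, a form of the chain rule; see
also~\cite{BA}. Its use for proving coding converses is classical too.
Subtracting the cost of a hidden variable is familiar from bits-back
coding~\cite{HvC}. What we add is the pair of trees whose comparison gives the
community bound directly.

\section{Lower bound on the number of tests}\label{sec:bounds}

Both bounds are due to~\cite{N21}. We state them for the expected number of
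tests.

\begin{theorem}[Combinatorial community bound]\label{thm:comb}
In model (I), every zero-error algorithm satisfies
\begin{equation}\label{eq:comb}
\E[T]\ \ge\ \log_2\binom{F}{k_f}
 +\E\Bigg[\sum_{j\in S}\log_2\binom{M_j}{k_m^j}\Bigg]
\end{equation}
and
\begin{equation}\label{eq:worst}
T_{\max}\ \ge\ \log_2\sum_{|S|=k_f}\ \prod_{j\in S}\binom{M_j}{k_m^j}.
\end{equation}
In the symmetric case, both right-hand sides equal
$\log_2\binom{F}{k_f}+k_f\log_2\binom{M}{k_m}$.
\end{theorem}

\noindent\textbf{Observations:}
(a) In~\cite{N21}, the infected families are numbered $1,\dots,k_f$, and the sum
in~\eqref{eq:comb} has no expectation. The count given there treats this sum as
the same for every $S$. Whenever it is, \eqref{eq:comb} and~\eqref{eq:worst} both
have exactly the published right-hand side.

(b) When the sum does depend on $S$, one cannot evaluate it at an arbitrary $S$.
Take $F=2$, $k_f=1$, $M_1=3$, $M_2=1$ and $k_m^1=k_m^2=1$. Exactly one of four
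members is infected, so two tests suffice, whereas $S=\{1\}$ would give
$\log_26>2$.

\begin{theorem}[Probabilistic community bound]\label{thm:prob}
In model (II), every zero-error algorithm satisfies
\begin{equation}\label{eq:prob}
\E[T]\ \ge\ Fh_2(q)+\sum_{j=1}^F
 \left[qM_jh_2(p_j)-w_jh_2\!\left(\frac{1-q}{w_j}\right)\right],
\end{equation}
where the last term is read as $0$ if $w_j=0$.
\end{theorem}

\noindent\textbf{Observations:}
(a) The negative term is needed. For $F=M_1=1$, $q=3/4$ and $p_1=2/3$, the
positive terms add up to $3/2$ and the negative term is $-1/2$. A single test
attains the bound.

(b) The theorem concerns zero error. A remark after it in~\cite{N21} proposes to
allow errors by multiplying the bound by the success probability. We do not claim
this extension, which needs a correction term: in the example above, declaring
the member healthy uses no test and succeeds with probability $1/2$.

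\section{Questionnaires}\label{sec:questions}

Let $X$ be a random variable with finitely many values and probability mass
function $P$. A \emph{questionnaire} for $X$ is a finite decision tree of yes/no
questions about $X$ whose answers determine $X$ with probability one. We
\emph{charge} each question $h_2(\pi)$, where $\pi$ is the probability of
``yes'' given the earlier answers. The \emph{cost} is the total charge of the
questions actually asked.

\begin{lemma}[Leaf entropy lemma]\label{lem:cost}
All questionnaires for $X$ have the same expected cost, namely
$\E[-\log_2P(X)]$.
\end{lemma}

Theorem~\ref{thm:comb} follows by taking the algorithm itself as the
questionnaire. Theorem~\ref{thm:prob} follows by comparing these two
questionnaires for $(\U,\V)$:

\begin{center}
\begin{tabular}{llcc}
\hline
Order & Questions & Expected number & Charge of each\\
\hline
Labels first & all labels & $F$ & $h_2(q)$\\
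 & members of family $j$, if $V_j=1$ & $qM_j$ & $h_2(p_j)$\\
\hline
Tests first & tests of the algorithm & $\E[T]$ & at most $1$\\
 & label of family $j$, if entirely healthy & $w_j$ & $h_2((1-q)/w_j)$\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Observations:}
(a) A self-contained version of the earlier proof must establish
$\E[T]\ge H(\U)$, expand $H(\U)=H(\V)+H(\U\mid\V)-H(\V\mid\U)$, and reduce each
of these entropies to single members or families. The same three quantities are
visible in the table, but each arises directly as a number of questions times a
charge. Lemma~\ref{lem:cost} replaces the expansion and the three reductions. It
also removes the coding converse as a separate step, because a test is just one
more question.

(b) The only inequality behind~\eqref{eq:comb} and~\eqref{eq:prob} is
$h_2\le1$. So in both cases a deterministic algorithm exceeds the bound by
exactly
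\[
\E\Bigg[\sum_{\tau=1}^{T}\big(1-h_2(\pi_\tau)\big)\Bigg],
\]
where $\pi_\tau$ is the probability that test $\tau$ is positive given the
earlier outcomes. It attains the bound if and only if $\pi_\tau=1/2$ for every
test that it performs with positive probability.

\section{Conclusions}

Both community bounds follow from the fact that the expected cost of uncovering a
random state does not depend on the questions used. The simplification concerns
the probabilistic bound, where one double count replaces a coding converse and a
separate entropy calculation. For the combinatorial bound in the worst case, the
original pigeonhole argument is already immediate, and we do not claim to shorten
it. There, the gain is that the same lemma covers it and also bounds the expected
number of tests.

\appendix
\section{Appendix for Sections~\ref{sec:bounds} and~\ref{sec:questions}: The
lower bounds}

It suffices to treat deterministic algorithms. Indeed, there are finitely many
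patterns, so for almost every value of its random seed a zero-error algorithm
stops and is correct on all patterns of positive probability. We fix such a seed
and average at the end. Cutting off the branches of probability zero leaves a
finite decision tree.

\subsection{Proof of Lemma~\ref{lem:cost}}

\begin{proof}
Let $f(a)=-a\log_2a$. A question that is reached with probability $a>0$
contributes
\[
a\,h_2(\pi)=f(a\pi)+f\big(a(1-\pi)\big)-f(a)
\]
to the expected cost. Here $a\pi$ and $a(1-\pi)$ are the probabilities of
reaching its two children, so the sum over all questions telescopes. The root
contributes $-f(1)=0$. The leaves of positive probability correspond one-to-one
to the possible values of $X$, and contribute $\sum_xf(P(x))=\E[-\log_2P(X)]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comb}}

\begin{proof}
The algorithm is a questionnaire for $\U$ with cost at most $T$. Since $\U$
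determines $S$,
\[
\frac1{P(\U)}=\binom{F}{k_f}\prod_{j\in S}\binom{M_j}{k_m^j},
\]
and Lemma~\ref{lem:cost} gives~\eqref{eq:comb}. Applying the lemma instead to the
uniform distribution on the possible patterns gives~\eqref{eq:worst}, because the
sum there counts these patterns.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prob}}

\begin{proof}
We describe two questionnaires for $(\U,\V)$.

\emph{Labels first.} Ask for every $V_j$, and then for the state of every member
of every family with $V_j=1$. All other members are healthy. By the definition of
the model, the expected cost is
\begin{equation}\label{eq:first}
Fh_2(q)+\sum_{j=1}^FqM_jh_2(p_j).
\end{equation}

\emph{Tests first.} Run the algorithm, at a charge of at most $1$ per test. This
reveals $\U$, and hence that $V_j=1$ for every family with an infected member.
Then ask for the label of each remaining family. Family $j$ is asked with
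probability $w_j$. At that moment the earlier answers amount exactly to $\U$ and
some labels of other families. The families are independent, so the only relevant
information is that family $j$ is entirely healthy. This event has probability
$w_j$ and contains the event $V_j=0$, so the answer is $0$ with conditional
probability $(1-q)/w_j$. The expected cost is therefore at most
\begin{equation}\label{eq:second}
\E[T]+\sum_{j=1}^Fw_jh_2\!\left(\frac{1-q}{w_j}\right).
\end{equation}

By Lemma~\ref{lem:cost} the two expected costs are equal.
Thus~\eqref{eq:first} is at most~\eqref{eq:second}, which is~\eqref{eq:prob}.
\end{proof}

\end{document}
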